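# Light Experts: Approximating RUMs with Gated Mixtures of Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

A *gated mixture* of multinomial logits is a mixture whose components, the *experts*, are fixed, but whose mixing weights may depend arbitrarily on the slate of items on offer. With $n$ experts, it can approximate any choice model on $n$ items.

We ask how many experts are needed to approximate an arbitrary Random Utility Model (RUM). Our main result is that, for a constant additive error on every winning probability, the answer is neither polynomial nor polylogarithmic. Indeed, $\exp(\Omega(\sqrt{\log n/\log\log n}))$ experts can be necessary, even for error $0.99$, while $\exp(O((\log n)^{2/3}(\log\log n)^{1/3}))$ always suffice. Our hard RUMs have boundedly many utility values and break ties by a fixed order. For such RUMs we prove a nearly matching upper bound of $\exp(O(\sqrt{\log n}))$.

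In contrast, for any constant total variation error below $1/4$, we show that $\Theta(n)$ experts are needed in the worst case, however they are gated.

## 1. Introduction

Random utility models, or RUMs, describe a population of rational users. Each user ranks a universe of $n$ items and, when shown a slate, takes its best item. McFadden & Train (2000) proved that mixtures of multinomial logits (MNLs) can approximate any such population. Chierichetti et al. (2021) determined the size of the mixture up to a logarithmic factor: for a small constant total variation error on every slate, $O(n)$ MNLs suffice and $\Omega(n/\log n)$ are necessary.

Their work suggests two ways around this lower bound. The first, which they pose as a question, is to ask only for a small $\ell_\infty$ error, i.e., a small additive error on each individual winning probability. The second comes from the neural mixtures that they cite as motivation (Shazeer et al., 2017; Yang et al., 2018). In these models a *gate* looks at the input and decides how to weigh the components, or *experts*. A lower bound obtained by counting the bits of the components says nothing about a mixture whose weights are chosen anew for each slate.

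Neither relaxation helps much on its own. Chierichetti et al. (2026) showed that $\ell_\infty$ approximation still takes $\Omega(n^2)$ bits, and hence $\Omega(n/\log n)$ ungated MNLs. We will see that, in total variation, even a gated mixture needs $\Omega(n)$ experts. This paper studies what happens when the two relaxations are combined.

The question has a simple combinatorial core. Call an item *popular* in a slate if at least 1% of the users choose it there. How many rankings must we fix in advance so that every popular item of every slate is the best item of that slate in one of them? Trivially, $n$ rankings are enough. Linearly many are needed if the choices are arbitrary rather than generated by a RUM (Kalai et al., 2002). Linearly many are also needed if the rankings must be those of actual users, so the sampling method behind the known upper bounds cannot do better.

**Our Results.** Let $t(n,\epsilon)$ be the number of experts needed, in the worst case, to approximate a RUM on $n$ items to within $\ell_\infty$ error $\epsilon$ on all slates. We show that, for every constant $0<\epsilon<1$,
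$$\exp\Big(\Omega\big(\sqrt{\log n/\log\log n}\big)\Big)\;\le\; t(n,\epsilon)\;\le\;\exp\Big(O\big((\log n)^{2/3}(\log\log n)^{1/3}\big)\Big).$$
Thus the linear bound can be improved to $n^{o(1)}$, with only $O(1/\epsilon)$ experts active on each slate, but it cannot be improved to any power of $\log n$. To our knowledge, neither a sublinear upper bound nor a superpolylogarithmic lower bound was known. These bounds count experts, and place no limit on the size of the gate.

We do not close the gap between the exponents $1/2$ and $2/3$ for general RUMs. We do close it when users rate items on a bounded scale and break ties by a common order. For any constant number $\kappa\ge12$ of rating levels, and for $n^{-c/\log\log n}\le\epsilon\le1/4$ with $c>0$ a small constant, the logarithm of the number of experts is $\sqrt{\log n\cdot\log(1/\epsilon)}$, up to a factor of $O(\sqrt{\log\log n})$.

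Finally, our lower bound for total variation strengthens that of Chierichetti et al. (2021) in two respects: it allows arbitrary gates, and it loses no logarithmic factor.

Section 2 gives the definitions. Section 3 constructs the experts, and Section 4 proves the main lower bound. Section 5 shows that the gate, the $\ell_\infty$ error, and the rationality of the users are each needed for the improvement. Section 6 treats small slates, and Section 7 discusses related work.

## 2. Preliminaries

**Permutations and RUMs.** Let $[n]=\{1,\dots,n\}$, with $n\ge3$. A *slate* is a non-empty subset of $[n]$. For a permutation $\pi$, we write $a\succ_\pi c$ if $\pi$ ranks $a$ above $c$, and $\pi(S)$ for the highest-ranked item of the slate $S$. A *RUM* is a distribution $D$ over permutations. Its winning probabilities are $D_S(a)=\Pr_{\pi\sim D}[\pi(S)=a]$.

A RUM has *$\kappa$ levels* if it can be generated by drawing a utility vector from an arbitrary distribution on $[\kappa]^n$ and sorting the items by decreasing utility, with ties broken by one fixed order.

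**MNLs and Gated Mixtures.** An *MNL* $L$ has a weight $w(a)>0$ for each item, and $L_S(a)=w(a)/\sum_{c\in S}w(c)$ for $a\in S$. A *gated mixture* $G$ of $t$ experts consists of MNLs $L^{(1)},\dots,L^{(t)}$ and, for each slate $S$, a distribution $\gamma_S$ on $[t]$. It predicts
$$G_S=\sum_{i=1}^t\gamma_S(i)\,L^{(i)}_S .$$
The mixture is *ungated* if $\gamma_S$ does not depend on $S$.

**Approximating RUMs.** We use the two distances
$$\mathrm{dist}_\infty(D,G)=\max_S\max_{a\in S}|D_S(a)-G_S(a)|,\qquad \mathrm{dist}_{\rm tv}(D,G)=\max_S\tfrac12\|D_S-G_S\|_1 .$$
Let $t(n,\epsilon)$ be the least $t$ such that every RUM $D$ on $[n]$ admits a gated mixture $G$ of $t$ experts with $\mathrm{dist}_\infty(D,G)\le\epsilon$. Define $t_\kappa(n,\epsilon)$ in the same way for RUMs with $\kappa$ levels.

A difference $v$ of two distributions satisfies $\|v\|_\infty^q\le\|v\|_q^q\le2\|v\|_\infty^{q-1}$. Hence our bounds for constant $\ell_\infty$ error also hold for constant $\ell_q$ error below $1$, for each fixed $q>1$.

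## 3. An Efficient Set of Experts

In this section we prove the upper bounds. We first reduce the problem to one about permutations.

**Definition 1 (Cover).** *A set $\Pi$ of permutations is an $\epsilon$-cover of a RUM $D$ if, whenever $D_S(a)\ge\epsilon$, some $\pi\in\Pi$ has $\pi(S)=a$.*

Every RUM has a cover of size $n$, with one permutation starting with each item.

**Observation 2.** *If $D$ has an $\epsilon$-cover of size $t$, then some gated mixture $G$ of $t+1$ experts has $\mathrm{dist}_\infty(D,G)\le2\epsilon$. Its gate uses at most $1/\epsilon+1$ experts on each slate.*

*Proof.* For now, use as experts the permutations of the cover, together with the MNL with equal weights. Fix a slate $S$. For each $a$ with $D_S(a)\ge\epsilon$, put gate weight $D_S(a)$ on a permutation that chooses $a$ from $S$. Put the remaining weight $\rho$ on the uniform MNL, and note that $\rho\le\epsilon|S|$. An item with $D_S(a)\ge\epsilon$ receives probability $D_S(a)+\rho/|S|$, and every other item receives $\rho/|S|\in[0,\epsilon]$. So the error is at most $\epsilon$.

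Now, as in Chierichetti et al. (2021, Observation 8), replace each permutation by the MNL that gives weight $\epsilon^j$ to its $j$th best item. On any slate this MNL agrees with the permutation with probability at least $1-\epsilon$, so the error grows by at most $\epsilon$. □

A small cover cannot in general be taken from the support of $D$. Suppose that $D$ ranks a uniformly random item of $[n-1]$ first, and item $n$ second. Given at most $(n-1)/2$ permutations from its support, form the slate consisting of $n$ and their first items. Item $n$ wins this slate with probability at least $1/2$, yet it wins in none of the given permutations.

We will therefore build new permutations out of several sampled ones. The first step replaces the exponentially many slates by far fewer targets. For an item $a$ and a set $T\subseteq[n]\setminus\{a\}$, let $E_{a,T}$ be the event that $\pi\sim D$ ranks $a$ above all of $T$.

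**Definition 3 (Fingerprint).** *Fix $\epsilon,\eta\in(0,1)$, and let $b=\eta^{-1}\ln(1/\epsilon)$. A fingerprint is a pair $(a,T)$ with $\Pr[E_{a,T}]\ge\epsilon$ and $|T|\le b$. Its closure is*
$$C(a,T)=\{c\ne a:\ \Pr[c\succ_\pi a\mid E_{a,T}]\le\eta\}.$$
*A permutation serves the fingerprint if it ranks $a$ above all of $C(a,T)$.*

**Lemma 4.** *Suppose that a random experiment outputs at most $K$ permutations, and that each fingerprint is served by one of them with probability at least $\beta$. Then $D$ has an $\epsilon$-cover of size at most $K\lceil\beta^{-1}(b+2)\ln n\rceil$.*

*Proof.* Repeat the experiment $\lceil\beta^{-1}(b+2)\ln n\rceil$ times, independently. There are at most $n^{b+1}$ fingerprints, and each remains unserved with probability at most $n^{-b-2}$. So, for some outcome, all of them are served.

Now let $D_S(a)\ge\epsilon$. Start with $T=\varnothing$. While some $c\in S\setminus\{a\}$ has $\Pr[c\succ_\pi a\mid E_{a,T}]>\eta$, add it to $T$. Throughout this process,
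$$\epsilon\le D_S(a)\le\Pr[E_{a,T}]\le(1-\eta)^{|T|},$$
so $|T|\le b$. At the end, $(a,T)$ is a fingerprint and $S\setminus\{a\}\subseteq C(a,T)$. A permutation serving it chooses $a$ from $S$. □

Our experiment will sample a small panel of users and record the comparisons on which they are nearly unanimous. These comparisons may form cycles, but only long ones. The next lemma handles such cycles using the region-growing method of Seymour (1995). A vertex set is *acyclic* if it induces no directed cycle.

**Lemma 5.** *Let $0<\delta<1$, and let $g\ge\delta^{-1}\ln(4\ln n)$ be an integer. The vertices of an $n$-vertex digraph with no directed cycle of length at most $2g$ can be partitioned into at most $2n^\delta\ln n$ acyclic sets.*

*Proof.* We show by induction that every set $V$ of $v$ vertices contains an acyclic set of size at least $v^{1-\delta}$. This is clear for $v\le1$, so let $v\ge2$ and work in the digraph induced by $V$.

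Fix a vertex $x$. Its out-ball and its in-ball of radius $g$ share only $x$, as otherwise there would be a cycle of length at most $2g$. One of them therefore has at most $(v+1)/2\le3v/4$ vertices. By reversing all arcs if necessary, assume that it is the out-ball. Let $B_i$ be the out-ball of radius $i$, and let $y_i=|B_i|/v$.

Some $0\le i<g$ satisfies $y_{i+1}\le y_i^{1-\delta}$. Otherwise, since $y_0=1/v$, we would have
$$y_g>\exp\big(-(1-\delta)^g\ln v\big)\ge e^{-1/4}>3/4 .$$
No arc goes from $B_i$ to $V\setminus B_{i+1}$, so the union of an acyclic subset of each is acyclic. Both sets are smaller than $V$. By induction, we obtain an acyclic set of size at least
$$v^{1-\delta}\big(y_i^{1-\delta}+(1-y_{i+1})^{1-\delta}\big)\ge v^{1-\delta}\big(y_{i+1}+1-y_{i+1}\big)=v^{1-\delta}.$$

We can thus repeatedly remove an acyclic set containing at least an $n^{-\delta}$ fraction of the remaining vertices. No vertex is left after $\lfloor n^\delta\ln n\rfloor+1\le2n^\delta\ln n$ steps. □

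**Theorem 6.** *For $0<\epsilon\le1/2$, every RUM on $[n]$ has an $\epsilon$-cover of size*
$$\exp\Big(O\big((\ln^2n\cdot\ln(1/\epsilon)\cdot\ln\ln n)^{1/3}\big)\Big).$$

*Proof.* Let $\lambda=\ln(1/\epsilon)$, $h=\ln(4\ln n)$, and $X=(\lambda h\ln^2n)^{1/3}$. If $X\ge\ln n$, the cover of size $n$ suffices. Otherwise, set
$$\delta=\frac X{\ln n},\qquad s=\Big\lceil\frac1\delta\Big\rceil,\qquad g=\Big\lceil\frac h\delta\Big\rceil,\qquad r=2gs,\qquad\eta=\frac{n^{-1/s}}{4eg}.$$

The experiment samples $\pi_1,\dots,\pi_r$ independently from $D$. For distinct items $x,y$, it draws an arc $x\to y$ if fewer than $s$ of the samples rank $y$ above $x$. Every sample disagrees with at least one arc of any directed cycle. A cycle of length $k$ thus has $r\le k(s-1)$, which forces $k>2g$.

By Lemma 5, the items can be split into at most $K=2n^\delta\ln n$ acyclic classes. For each class, the experiment outputs a permutation that starts with that class, ordered so that its arcs point downwards, and ends with the other items. Each item is above all of its out-neighbors in the permutation of its own class.

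Fix a fingerprint $(a,T)$. With probability at least $\epsilon^r$, all the samples lie in $E_{a,T}$. Conditioned on this, they remain independent, and a given $c\in C(a,T)$ is above $a$ in at least $s$ of them with probability at most
$$\binom rs\eta^s\le(2eg\eta)^s=\frac{2^{-s}}n .$$
By a union bound, with conditional probability at least $1/2$, every item of $C(a,T)$ is an out-neighbor of $a$. So the fingerprint is served with probability at least $\beta=\epsilon^r/2$.

By Lemma 4, there is a cover whose size has logarithm
$$O\Big(\delta\ln n+r\lambda+\frac{\ln n}s+\ln g+\ln\ln n\Big).$$
Here $\delta\ln n=X$, $(\ln n)/s\le X$, and $r\lambda\le8h\lambda/\delta^2=8X$. Since $g\le r$ and $\lambda\ge\ln2$, the last two terms are also $O(X)$. □

With few levels, the utilities themselves provide a partition, and a smaller panel is enough.

**Theorem 7.** *For $0<\epsilon\le1/2$, every RUM on $[n]$ with $\kappa$ levels has an $\epsilon$-cover of size $\exp\big(O\big(\sqrt{\ln n\cdot\ln(\kappa/\epsilon)}\big)\big)$.*

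*Proof.* Let $\Lambda=\ln(\kappa/\epsilon)$. As before, we may assume that $\Lambda<\ln n$. Set $r=\lceil\sqrt{(\ln n)/\Lambda}\rceil$ and $\eta=(2n)^{-1/r}$.

Sample $r$ utility vectors independently, and put two items in the same class if their utilities are equal in every sample. For each of the at most $K=\kappa^r$ classes, output a permutation that starts with that class, in the tie-breaking order.

Fix a fingerprint $(a,T)$. With probability at least $\epsilon^r(1-n\eta^r)=\epsilon^r/2$, all the samples lie in $E_{a,T}$ and each $c\in C(a,T)$ is below $a$ in at least one of them. If such a $c$ is in the class of $a$, it must be below $a$ in the tie-breaking order. So the permutation of this class serves the fingerprint. Lemma 4 gives a cover whose size has logarithm $O(r\Lambda+(\ln n)/r+\ln\ln n)=O(\sqrt{\Lambda\ln n})$. □

Applying Observation 2 to $(\epsilon/2)$-covers gives our upper bounds.

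**Corollary 8.** *For every $0<\epsilon<1$,*
$$\ln t(n,\epsilon)=O\big((\ln^2n\cdot\ln(2/\epsilon)\cdot\ln\ln n)^{1/3}\big),\qquad\ln t_\kappa(n,\epsilon)=O\big(\sqrt{\ln n\cdot\ln(2\kappa/\epsilon)}\big).$$
*In both cases the gate uses at most $2/\epsilon+1$ experts on each slate.*

## 4. A Lower Bound on the Number of Experts

In this section we construct a RUM that defeats every small set of experts.

We look for a digraph on the items with two conflicting properties. On the one hand, a random user is likely to prefer any given vertex to any $t$ given out-neighbors of it. On the other hand, every $t$-coloring of the vertices has a monochromatic cycle. The second property will yield a vertex that each expert weighs no more than one of its out-neighbors. On the slate formed by this vertex and these $t$ out-neighbors, the users are likely to choose the vertex, but no expert is. Copies of the items will make the experts' probabilities small.

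Our digraph is a directed version of the Borsuk graph, in which a rotation replaces the antipodal map. Fix integers $m\ge4$ and $t\ge1$, and a real $0<p<1$. Let
$$\lambda=\ln\frac1p,\qquad u=\frac{\ln(tm/p)}\lambda,\qquad\sigma=\frac1{6m\sqrt u},\qquad d=\Big\lceil\frac{\ln(3tm)}{\sigma^2}\Big\rceil,\qquad J=\Big\lceil\frac{2m}p\Big\rceil .$$
Note that $u>1$ and $\lambda u>1$.

Let $V$ be a maximal $\sigma$-separated subset of the unit sphere of $\mathbb C^d$. Every point of the sphere is within distance $\sigma$ of $V$, and comparing volumes gives $|V|\le(3/\sigma)^{2d}$. Let $\omega=e^{-2\pi\mathrm i/m}$. For $x,y\in V$, draw an arc
$$x\to y\quad\text{if}\quad\|y-\omega x\|\le6\sigma .$$
There are no loops, since $\|x-\omega x\|=2\sin(\pi/m)\ge4/m>6\sigma$.

Recall that a standard complex Gaussian $z$ satisfies $\Pr[|z|^2\ge\theta]=e^{-\theta}$, and that $\arg z$ is uniform in $[0,2\pi)$ and independent of $|z|$.

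**Definition 9 (Dial RUM).** *The dial RUM has $tJ+1$ items for each $x\in V$, called the copies of $x$. A user draws independent standard complex Gaussians $\xi_1,\dots,\xi_d$, computes $z_x=\sum_jx_j\xi_j$, and gives each copy of $x$ the utility*
$$U(x)=1+\Big\lfloor\frac m\pi\arg z_x\Big\rfloor\in[2m].$$
*Ties are broken by a fixed order.*

Following an arc typically turns the dial $\arg z_x$ down by about $2\pi/m$. This gives the first property.

**Lemma 10.** *If $y_1,\dots,y_t$ are out-neighbors of $x$, then*
$$\Pr\big[U(x)>U(y_i)\text{ for all }i\in[t]\big]\ge p\Big(1-\frac5{2m}\Big).$$

*Proof.* The variable $z_x$ is a standard complex Gaussian. Hence, with probability $p(1-\frac3{2m})$,
$$|z_x|\ge\sqrt\lambda\qquad\text{and}\qquad\arg z_x\ge3\pi/m.\tag{1}$$
Next, $z_{y_i}-\omega z_x$ is distributed as a standard complex Gaussian times $\|y_i-\omega x\|\le6\sigma$. Therefore,
$$\Pr\Big[|z_{y_i}-\omega z_x|\ge\frac{\sqrt\lambda}m\Big]\le\exp\Big(-\frac\lambda{36\sigma^2m^2}\Big)=e^{-\lambda u}=\frac p{tm}.\tag{2}$$

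With probability at least $p(1-\frac5{2m})$, (1) holds and none of the $t$ events in (2) occurs. In that case $|z_{y_i}/(\omega z_x)-1|<1/m\le\sin(\pi/m)$, so the angle between $z_{y_i}$ and $\omega z_x$ is less than $\pi/m$. Since $\arg z_x\ge3\pi/m$, there is no wrap-around, and
$$\arg z_x-\frac{3\pi}m<\arg z_{y_i}<\arg z_x-\frac\pi m .$$
It follows that $U(y_i)<U(x)$ for every $i$. □

For the second property we use Lévy's lemma (see Matoušek, 2002, Chapter 14). Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^N$, let $f$ be a $1$-Lipschitz function on it with median $M$, and let $0\le\sigma\le1$. Then each of $\mu(f>M+\sigma)$ and $\mu(f<M-\sigma)$ is at most $2e^{-\sigma^2N/2}$.

**Lemma 11.** *Every coloring of $V$ with $t$ colors has a monochromatic directed cycle.*

*Proof.* The $\sigma$-neighborhoods of the color classes cover the sphere. So there is a class $A$ whose distance function $f(v)=\min_{x\in A}\|v-x\|$ satisfies $\mu(f\le\sigma)\ge1/t$.

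We apply Lévy's lemma with $N=2d$, for which its bound is $2e^{-\sigma^2d}\le\frac2{3tm}$. This is less than $1/t$, so the median of $f$ is at most $2\sigma$. Consequently, $\mu(f>3\sigma)<1/m$.

Multiplication by $\omega$ preserves $\mu$. By a union bound, some point $v$ of the sphere has $f(\omega^jv)\le3\sigma$ for all $j=0,\dots,m-1$. Choose $x_j\in A$ within distance $3\sigma$ of $\omega^jv$. With indices taken modulo $m$,
$$\|x_{j+1}-\omega x_j\|\le\|x_{j+1}-\omega^{j+1}v\|+\|\omega^jv-x_j\|\le6\sigma .$$
Thus $A$ contains a closed directed walk, and hence a directed cycle. □

We now combine the two properties.

**Theorem 12.** *Let $m,t,p,\lambda,u,J$ be as above, and suppose that*
$$\ln n\ge600\,m^2\lambda u^2\ln(mu).\tag{3}$$
*Then there is a RUM $D$ on $[n]$, with $2m$ levels, that has the following property. For every gated mixture $G$ of $t$ experts, there are a slate $S$ with $|S|\le tJ+1$ and an item $a\in S$ such that*
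$$D_S(a)-G_S(a)>p\Big(1-\frac3m\Big).$$

*Proof.* We first count the items of the dial RUM. Since $\ln(3tm)\le2\lambda u$, we have $d\le73m^2\lambda u^2$. Also, $\ln(3/\sigma)=\ln(18m\sqrt u)\le4\ln(mu)$, and $\ln(tJ+1)\le\ln(4tm/p)\le2\lambda u$. The logarithm of the number of items is therefore at most
$$2d\ln(3/\sigma)+\ln(tJ+1)\le600\,m^2\lambda u^2\ln(mu)\le\ln n .$$
Let $D$ be the dial RUM, padded to $n$ items with items of utility $1$.

Let $w_1,\dots,w_t$ be the weight functions of the experts. For $x\in V$, let $B_i(x)$ consist of the $J$ copies of $x$ that are heaviest under $w_i$, with ties broken arbitrarily. As $x$ has $tJ+1$ copies, some copy $x^*$ lies in none of $B_1(x),\dots,B_t(x)$.

Say that expert $i$ *respects* $x$ if $w_i(x^*)>w_i(y^*)$ for every out-neighbor $y$ of $x$. Suppose that each vertex were respected by some expert, and color it by that expert. Lemma 11 would then give a cycle along which the weights of one expert strictly decrease, which is impossible. Hence some vertex $x$ has out-neighbors $y_1,\dots,y_t$ with $w_i(y_i^*)\ge w_i(x^*)$ for every $i$. Let
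$$a=x^*,\qquad S=\{a\}\cup B_1(y_1)\cup\dots\cup B_t(y_t).$$

By Lemma 10, $D_S(a)\ge p(1-\frac5{2m})$. On the other hand, under $w_i$, each of the $J$ items of $B_i(y_i)$ weighs at least $w_i(y_i^*)\ge w_i(a)$. So $L^{(i)}_S(a)\le\frac1{J+1}<\frac p{2m}$ for every $i$. Whatever the gate does, $G_S(a)<\frac p{2m}$. □

**Corollary 13.** *The following hold for all sufficiently large $n$.*

*(i) For each constant $0<\epsilon<1$, there are constants $\kappa$ and $c>0$ such that*
$$\ln t(n,\epsilon)\ge\ln t_\kappa(n,\epsilon)\ge c\sqrt{\ln n/\ln\ln n}.$$

*(ii) There is an absolute constant $c>0$ such that, for $n^{-c/\ln\ln n}\le\epsilon\le1/4$,*
$$\ln t_{12}(n,\epsilon)\ge c\sqrt{\ln n\cdot\ln(1/\epsilon)/\ln\ln n}.$$

*Proof.* For (i), fix $m$ and $p$ with $p(1-3/m)\ge\epsilon$, and let $\kappa=2m$. As $t$ grows, the right side of (3) is $O(\ln^2t\cdot\ln\ln t)$. So (3) holds whenever $\ln t\le c\sqrt{\ln n/\ln\ln n}$, for a small enough $c$.

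For (ii), take $m=6$ and $p=2\epsilon$, so that $p(1-3/m)=\epsilon$. Then $\lambda\ge\ln2$, and $\frac12\ln(1/\epsilon)\le\lambda\le\ln(1/\epsilon)$. Let
$$u_0=\frac1{150}\sqrt{\frac{\ln n}{\lambda\ln\ln n}} .$$
Since $6u_0\le\ln n$, condition (3) holds whenever $u\le u_0$. If $c$ is small enough, the assumption on $\epsilon$ gives $u_0\ge8$. Then every $t$ with $\ln t\le\lambda u_0/2$ has $u=1+\ln(6t)/\lambda\le4+u_0/2\le u_0$. Hence $\ln t_{12}(n,\epsilon)>\lambda u_0/2$, as required. □

For each constant $\kappa\ge12$, and in the range of part (ii), Corollaries 8 and 13 determine $\ln t_\kappa(n,\epsilon)$ to within a factor of $O(\sqrt{\ln\ln n})$.

## 5. Gated vs Ungated Mixtures

In this section we show that no subpolynomial bound survives if we remove the gate, leave the class of RUMs, or return to total variation.

The first two facts follow from earlier work. For a small enough constant $\epsilon$, describing a RUM to within $\ell_\infty$ error $2\epsilon$ takes $\Omega(n^2)$ bits (Chierichetti et al., 2026). An ungated mixture of $t$ MNLs can be described to within total variation $\epsilon$ by $O(tn\log(n/\epsilon))$ bits (Chierichetti et al., 2021, Theorem 12). So ungated mixtures need $\Omega(n/\log n)$ components for $\ell_\infty$ error $\epsilon$. Our experts take only $n^{1+o(1)}$ bits, so in the worst case almost all the information about the RUM is held by the gate.

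Next, consider a deterministic choice function, which selects an arbitrary item from each slate. If a gated mixture approximates it with $\ell_\infty$ error below $1/2$, each selected item must be the heaviest of its slate for some expert. Kalai et al. (2002) showed that, as $n$ grows, almost all choice functions need $n-1$ orders for each selected item to be the best of its slate in one of them.

It remains to treat total variation. We use the sieve RUMs of Chierichetti et al. (2021). The new observation is that, on their hard slates, an expert and its gate values together are worth only $O(n)$ bits.

**Theorem 14.** *For each constant $0<\epsilon<1/4$, the number of experts needed to guarantee $\mathrm{dist}_{\rm tv}(D,G)\le\epsilon$ for every RUM $D$ on $[n]$ is $\Theta(n)$.*

*Proof.* For the upper bound, let expert $a$ give weight $n/\epsilon$ to item $a$ and weight $1$ to the others, and take $\gamma_S=D_S$.

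For the lower bound, let $s=\lfloor n/2\rfloor$ and $\delta=(1/4-\epsilon)/2$. Call the items $s+1,\dots,2s$ *markers*. Given $M\in\{0,1\}^{s\times s}$, let $D$ pick $j\in[s]$ uniformly and rank first the items $x\in[s]$ with $M_{xj}=0$, then the marker $s+j$, and then the rest. For $x\in[s]$, let $T_x$ consist of $x$ and all the markers. Then $D_{T_x}(s+j)=M_{xj}/s$.

Let $G$ be a gated mixture of $t$ experts, and let $\nu_i\in\mathbb R^s$ be the marker weights of expert $i$, normalized to sum to $1$. There are vectors $c_x\in\mathbb R^t$ with $\|c_x\|_1\le1$ such that
$$G_{T_x}(s+j)=\sum_{i=1}^tc_x(i)\,\nu_i(j).$$
The unit $\ell_1$ ball of $\mathbb R^k$ contains a $\delta$-net, in the $\ell_1$ norm, of size at most $(3/\delta)^k$. Round each $\nu_i$ and each $c_x$ to such a net. For each $x$, this changes the vector displayed above by at most $2\delta$ in $\ell_1$.

Thus, if $\mathrm{dist}_{\rm tv}(D,G)\le\epsilon$, then one of at most $(3/\delta)^{2ts}$ fixed matrices $N$ satisfies
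$$\sum_{x,j}|M_{xj}-N_{xj}|\le(2\epsilon+2\delta)s^2=\Big(\frac12-2\delta\Big)s^2.\tag{4}$$
We may clip the entries of $N$ to $[0,1]$, as this preserves (4).

For a fixed $N$ and a uniformly random $M$, the terms in (4) are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, (4) has probability at most $e^{-8\delta^2s^2}$. If $t$ experts suffice for every $M$, then $(3/\delta)^{2ts}e^{-8\delta^2s^2}\ge1$, that is, $t\ge4\delta^2s/\ln(3/\delta)$. □

## 6. The Case of Small Slates

Suppose that only slates of size at most $k$ matter. For constant error, $O(k\log n)$ sampled permutations then suffice, with no gate and even in total variation (Chierichetti et al., 2021, Theorem 15). The hard slates of Theorem 12 are small, so they limit how much this bound can be improved.

**Corollary 15.** *For each constant $0<\epsilon<1$, there is a $c>0$ such that the following holds for large $n$ and all $2\le k\le n$. In the worst case, approximating a RUM to within $\ell_\infty$ error $\epsilon$ on the slates of size at most $k$ requires*
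$$\Omega\Big(\min\Big\{k,\ \exp\big(c\sqrt{\ln n/\ln\ln n}\big)\Big\}\Big)$$
*gated experts.*

*Proof.* Choose $m,p,c$ as in Corollary 13(i), so that $J$ is a constant. Theorem 12 rules out every $t$ with $tJ+1\le k$ and $\ln t\le c\sqrt{\ln n/\ln\ln n}$. □

Hence, up to $k=\exp(c\sqrt{\ln n/\ln\ln n})$, plain sampling is within an $O(\log n)$ factor of the best gated mixture, even if the latter may err by $0.99$. As $k$ grows further, the number of experts levels off at $n^{o(1)}$, by Corollary 8.

## 7. Related Work

The closest works are those of Chierichetti et al. (2021; 2026), who study the bit complexity of RUMs and the size of ungated mixtures, and of Kalai et al. (2002), who count the orders needed to rationalize a deterministic choice function. Our covers are multiple rationales in the latter sense, for the popular choices of a RUM. They are also analogous to weak $\epsilon$-nets (Alon et al., 1992), since they may leave the support of the distribution.

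Gated mixtures go back to Jacobs et al. (1991). Aouad & Désir (2022) approximate RUMs by neural networks, and Xiao & Jia (2026) study the choice tables that circuits of softmax units can express.

Our proofs adapt several known tools. The greedy fingerprints of Lemma 4 are in the spirit of the decomposition of submodular functions by Gupta et al. (2011). Asking that all samples fall in a common event is a form of dependent random choice (Fox & Sudakov, 2011). Lemma 5 follows the method of Seymour (1995). Related bounds appear in Keevash et al. (2013) for digraphs of large girth, and in Milans et al. (2011) for majority tournaments.

Lemma 11 uses the classical argument for Borsuk graphs via concentration of measure; see Feige et al. (2004) for quantitative versions. Approximate rotations of a complex sphere were used by Liu et al. (2021) in Ramsey–Turán theory.

## 8. Conclusions

We have shown that, for constant $\ell_\infty$ error, the number of gated experts needed to approximate a RUM is subpolynomial but superpolylogarithmic. For RUMs with a sufficiently large constant number of levels, it is $\exp((\log n)^{1/2+o(1)})$.

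The main question left open is whether general RUMs need more experts than this. In our proof, the exponent $2/3$ comes from the larger panel needed to break the cycles of near-unanimous comparisons. It would also be interesting to know how the number of experts changes when the gate is restricted, for instance to a softmax of linear functions of the slate.
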